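\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\plin}{p^*_{\rm linear}}
\newcommand{\pcos}{p^*_{\rm coset}}
\newcommand{\dmin}{d_{c,\min}}

\title{On the Worst-Case Threshold Gap Between Linear and Coset LDPC Codes:\\ An Inverse-Square Law on the Z-Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a non-symmetric channel, linear low-density parity-check (LDPC) codes and LDPC coset codes obey different density evolutions. Wang, Kulkarni, and Poor showed that the two approach each other exponentially fast in the minimum check degree $d$, provided that the channel, the variable degree distribution, and the number of iterations are fixed. This paper determines how much of this typicality holds uniformly over degree distributions. On the Z-channel, the largest possible gap between the two density evolution thresholds is $\Theta(d^{-2})$. The lower bound comes from explicit check-regular ensembles with small positive design rate and very large variable degrees. The upper bound has a version for every binary-input memoryless channel, and it needs no bound on the largest degrees or on the number of iterations.
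\end{abstract}

\section{Introduction}

Density evolution (DE) \cite{RU} gives the noise threshold of an LDPC ensemble under belief propagation (BP). Its classical form requires a symmetric channel, and there are two ways to do without symmetry. One may transmit a word of the coset $\{\mathbf{x}:\mathbf{Hx}=\mathbf{s}\}$, where the syndrome $\mathbf{s}$ is uniformly random and known to the receiver. This symmetrizes the channel \cite{KMM,HSMP,MHU}. Alternatively, one may keep the linear code, $\mathbf{s}=\mathbf{0}$, and average over its codewords. This leads to the generalized DE of \cite{WKPj}. Linear codes on such channels have also been studied by the methods of statistical physics \cite{NSB}.

Hou et al.\ \cite{HSMP} conjectured that the two schemes perform alike. Wang, Kulkarni, and Poor \cite{WKP,WKPj} proved a form of this conjecture. They fix the channel and the variable degrees and add $\Delta$ to every check degree. After any fixed number of iterations, the two evolved densities then approach each other exponentially fast in $\Delta$. They also state that the Z-channel thresholds become arbitrarily close, and they report small numerical gaps at moderate degrees.

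In that limit the design rate tends to one. In code design the variable degrees grow together with the check degrees. Indeed, approaching capacity on a symmetric non-erasure channel requires unbounded variable degrees and increasingly irregular checks \cite{KU}. This raises the question of what a large minimum check degree $d$ guarantees by itself.

This paper answers the question for the Z-channel, up to absolute constants. For every large $d$, we construct an ensemble with all check degrees equal to $d$ whose linear threshold exceeds its coset threshold by at least $c/d^2$. The exponential rate of \cite{WKP} therefore has no uniform counterpart for thresholds. We then prove that no ensemble with check degrees at least $d$ has a gap larger than $C/d^2$. We know of no earlier polynomial lower bound on the gap. Nor do we know of a published upper bound that tends to zero uniformly over degree distributions.

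Several of the tools are borrowed. The construction perturbs the right-regular erasure codes of Shokrollahi \cite{Sho}. Its analysis combines the soft-bit bound of Burshtein and Miller \cite{BM} with a strict improvement of the Bhattacharyya bound of \cite{KM,WKPf}. The upper bound starts from the less noisy order \cite{KoM} in its $\chi^2$ form \cite{MP}. The preservation of this order by the two node operations appears in \cite{SW}, and Roozbehani and Polyanskiy \cite{RP} used the order to analyze BP. The main additional step here is to impose the order only on a range of priors, chosen according to the fixed point at which decoding stalls.

\section{Formulation}

\subsection{Code Ensembles}

An ensemble is given by edge degree polynomials $\lambda(z)=\sum_k\lambda_kz^{k-1}$ and $\rho(z)=\sum_k\rho_kz^{k-1}$. Its design rate is $R=1-\int_0^1\rho/\int_0^1\lambda$, and $\dmin=\min\{k:\rho_k>0\}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ are also absolute.

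\subsection{The Two Density Evolutions}

Let $Y$ be the output of a channel with a uniform input bit $X$, and put $t=\E[(-1)^X\mid Y]$. We identify the channel with the unconditional law $V$ of $t$, which is a mean-zero law on $[-1,1]$. A BP message is described in the same way. The channel is \emph{symmetric} if $t$ and $-t$ have the same law. The symmetrized channel $\bar V$ is the law of $t$ multiplied by an independent uniform sign.

Take independent $t\sim V$ and $t'\sim U$. A check node produces the law $V\boxtimes U$ of $tt'$. By Bayes' rule, a variable node produces the law $V\otimes U$ defined by
\[
\E_{V\otimes U}\,\phi=\E\Big[(1+tt')\,\phi\Big(\frac{t+t'}{1+tt'}\Big)\Big],
\]
where the integrand is zero if $tt'=-1$. For a channel $W$ put
\[
T_W(V)=W\otimes\lambda(\rho(V)),\qquad P^{(0)}=W,\qquad P^{(l)}=T_W(P^{(l-1)}).
\]
Powers in $\rho$ are taken with $\boxtimes$, and powers in $\lambda$ with $\otimes$. Equivalently, the recursion starts one step earlier from the useless channel $t\equiv0$. This is the generalized DE of \cite{WKP,WKPj} in different coordinates, since both describe the posterior of the root of a tree that carries a uniform codeword. The coset DE is the same recursion with $\bar W$ in place of $W$.

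The posterior means of the root at successive depths form a bounded martingale. Hence $P^{(l)}$ converges weakly to a law $P$. Both operations are weakly continuous, so $P=T_W(P)$. We say that DE \emph{succeeds} on $W$ if $|t|=1$ almost surely under $P$. This is equivalent to the message error probability tending to zero.

The Z-channel $Z_p$ turns a 1 into a 0 with probability $p$. It has $t=-1$ with probability $(1-p)/2$, and $t=(1-p)/(1+p)$ otherwise. As in \cite{WKP}, all thresholds are defined through DE:
\[
\plin=\sup\{p:\text{DE succeeds on }Z_p\},\qquad
\pcos=\sup\{p:\text{DE succeeds on }\bar Z_p\}.
\]

\subsection{Functionals of a Message}

Write $m_j(V)=\E_V t^j$, and let $B(V)=\E_V\sqrt{1-t^2}$ be the Bhattacharyya parameter. For example, $m_2(Z_p)=(1-p)/(1+p)$ and $B(Z_p)=\sqrt p$. Each $m_j$ is multiplicative under $\boxtimes$, and $B$ is multiplicative under $\otimes$. Expand $1-\sqrt{1-z}=\sum_{j\ge1}\omega_jz^j$. The $\omega_j$ are positive and sum to one, and $\omega_1=1/2$. This expansion and Jensen's inequality give
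\begin{gather}
1-B=\sum_j\omega_jm_{2j},\qquad \frac{m_2}{2}\le 1-B\le m_2,\qquad B^2\le1-m_2,\label{eq:B}\\
B(V^{\boxtimes k})\le1-(1-B(V))^k\le kB(V).\label{eq:Bcheck}
\end{gather}

For $|a|<1$ define the \emph{profile}
\[
H_V(a)=\E_V\frac{1-t^2}{1+at}=1-(1-a^2)\,\E_V\frac{t^2}{1+at}.
\]
The second form uses $\E t=0$. The profile is the fraction of the variance of $(-1)^X$ that remains after the observation, when the prior mean is $a$. Direct computation gives
\begin{gather}
(1-|a|)\,m_2(V)\le1-H_V(a)\le2m_2(V),\label{eq:Hm}\\
H_{V\otimes U}(a)=\E_U\Big[\frac{1-t^2}{1+at}\,H_V\Big(\frac{a+t}{1+at}\Big)\Big],\label{eq:Hvar}
\end{gather}
where $t=\pm1$ contributes zero. For $v=1-a^2\in(0,1]$, and with $w=(1-t^2)/t^2\in[0,\infty]$, the symmetrized profile is
\begin{equation}
h_V(v)=H_{\bar V}(a)=\E_V\frac{w}{w+v}=\sum_{j\ge1}v(1-v)^{j-1}\big(1-m_{2j}(V)\big).\label{eq:h}
\end{equation}
It is nonincreasing in $v$, and $h_V(1)=H_V(0)=1-m_2(V)$. Since $(1+at)^2\ge(1-a^2)(1-t^2)$, we also have
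\begin{equation}
\frac{1-t^2}{1+at}\le\frac{\sqrt{1-t^2}}{\sqrt v},\qquad\text{and so}\qquad h_V(v)\le\min\Big(1,\frac{B(V)}{\sqrt v}\Big).\label{eq:hB}
\end{equation}

The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:compare}
Let $V,V',U$ be channels.
\begin{enumerate}
\item[(a)] If $H_V\ge\kappa H_{V'}$ on $(-1,1)$ for a constant $\kappa\ge0$, then $H_{V\otimes U}\ge\kappa H_{V'\otimes U}$ on $(-1,1)$.
\item[(b)] If $0<u\le1$ and $h_V\ge h_{V'}$ on $[u,1]$, then $h_{V\boxtimes U}\ge h_{V'\boxtimes U}$ on $[u,1]$.
\item[(c)] If $m_2(V)\le x\le1$ and $Q=V^{\boxtimes k}$ with $k\ge2$, then $|H_Q-H_{\bar Q}|\le3\big(\frac{x}{1+x}\big)^kH_{\bar Q}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:skew}
Let $K(V)=\E_V[\sqrt{1-t^2}\,\operatorname{artanh}t]$, where $t=\pm1$ contributes zero.
\begin{enumerate}
\item[(a)] $K=-\sum_{j\ge1}\nu_jm_{2j+1}$ for fixed positive numbers $\nu_j$ with sum one.
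\item[(b)] $K(V\otimes U)=K(V)B(U)+B(V)K(U)$.
\item[(c)] $B-1+m_2\ge K^2/2$.
\end{enumerate}
\end{lemma}

\section{The Limits of Typicality}

The first theorem shows that the two thresholds can be polynomially far apart.

\begin{theorem}\label{thm:lower}
For every sufficiently large $d$ there is a polynomial $\lambda$ such that the ensemble $(\lambda,z^{d-1})$ satisfies
\[
\plin-\pcos\ge c/d^2.
\]
Its variable degrees lie between $2$ and $(Cd)^d$. Its design rate is at least $c/d$. The design rate is also at least $1-C/d$ times the uniform-input mutual information, in bits, of the Z-channel at $\plin$.
\end{theorem}

The second theorem shows that a slight improvement of the channel makes up for any effect of asymmetry.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $(\lambda,\rho)$ have $\dmin\ge d\ge3$. Let $W,W'$ be binary-input memoryless channels with $h_W\le(1-\delta)h_{W'}$ on $(0,1]$, where
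\[
C\,d^{-2}\,2^{-d\,m_2(W)/5}\le\delta<1.
\]
If DE succeeds on $W'$, then it succeeds on $W$.
\end{theorem}

The hypothesis is unchanged when either channel is symmetrized, so the theorem compares linear and coset codes in both directions. For instance, revealing each input bit with probability $\delta$ multiplies $h$ by $1-\delta$. Thus, if one scheme succeeds on a channel, both succeed once a fraction $C/d^2$ of the bits is revealed.

\begin{corollary}[The Worst-Case Gap on Z-Channels]\label{cor:Z}
If $\dmin\ge d\ge3$ and $p_-=\min(\plin,\pcos)$, then
\begin{equation}
|\plin-\pcos|\le C\,d^{-2}\,2^{-d(1-p_-)/10}.\label{eq:Zgap}
\end{equation}
Moreover, for every $d\ge3$,
\[
\frac{c}{d^2}\le\sup_{(\lambda,\rho):\ \dmin\ge d}|\plin-\pcos|\le\frac{C}{d^2}.
\]
The same bounds hold if the supremum is restricted to check-regular ensembles of positive design rate.
\end{corollary}

Appendix~\ref{app:cor} derives the corollary from the two theorems.

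\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $n=d-1$, assumed large throughout.

\medskip\noindent\emph{Step 1: The ensemble.}
Write $1-(1-z)^{1/n}=\sum_{j\ge1}\gamma_jz^j$. The binomial series gives
\[
\tau_N:=\sum_{j>N}\gamma_j=\prod_{j=1}^N\Big(1-\frac1{nj}\Big),\qquad \gamma_{N+1}=\frac{\tau_N}{n(N+1)},
\]
so the $\gamma_j$ are positive and decreasing. Since $-y-y^2\le\ln(1-y)\le-y$ on $[0,1/2]$,
\begin{equation}
e^{-2}\le N\tau_N^n\le1.\label{eq:tail}
\end{equation}
Take any $N$ with $\tau:=\tau_N\le1/n$. Then $N\ge e^{-2}n^n$. No constant below depends on $N$, which is fixed in Step 6. Set $\alpha=\tau/n$ and $\Lambda=1-\tau+\alpha$, and define
\[
\lambda(z)=\frac1\Lambda\Big(\sum_{j=1}^N\gamma_jz^j+\alpha z^N\Big),\qquad\rho(z)=z^n.
\]
The full series integrates to $1/(n+1)$ over $[0,1]$, so $\Lambda\int_0^1\lambda\ge\frac1{n+1}-\frac\tau N$. Hence
\begin{equation}
R\ge1-\frac{\Lambda}{1-(n+1)\tau/N}\ge\tau-2\alpha.\label{eq:rate}
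\end{equation}

\medskip\noindent\emph{Step 2: The erasure threshold.}
Let $\zeta(y)=1-(1-y)^n$ and $\epsilon^*=\inf_{0<y\le1}y/\lambda(\zeta(y))$. By construction,
\begin{equation}
\Lambda\,\lambda(\zeta(y))=y+\alpha\zeta(y)^N-\sum_{j>N}\gamma_j\zeta(y)^j.\label{eq:match}
\end{equation}
For $0<y\le1/2$ we have $\zeta(y)\le\min(ny,1-2^{-n})$, and therefore
\begin{equation}
\zeta(y)^N/y\le n\exp\big(-(N-1)2^{-n}\big)<1/80.\label{eq:late}
\end{equation}
Thus $\zeta(y)^N\le2y$ for all $y$, and $\epsilon^*\ge\Lambda/(1+2\alpha)$.

Next take $y$ with $\zeta(y)=1-2/N$. Since $\gamma_j\le\alpha/N$ for $j>N$, the sum in \eqref{eq:match} is at most $\alpha\zeta(y)^N/2$. Also $\zeta(y)^N\ge1/10$. Hence $\epsilon^*\le\Lambda/(1+\alpha/20)$, and the two bounds give
\begin{equation}
\Lambda-2\alpha\le\epsilon^*\le\Lambda-\alpha/40.\label{eq:bec}
\end{equation}

\medskip\noindent\emph{Step 3: The coset ensemble.}
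A symmetric $V$ has $H_V\ge H_V(0)$. So \eqref{eq:Hvar} gives $1-m_2(V\otimes U)\ge(1-m_2(V))(1-m_2(U))$. Along the coset DE, the numbers $y_l=1-m_2(P^{(l)})$ therefore satisfy
\[
y_l\ge\frac{2p}{1+p}\,\lambda(\zeta(y_{l-1})),\qquad y_{-1}=1.
\]
If $2p/(1+p)>\epsilon^*$, some $y\in(0,1]$ has $\frac{2p}{1+p}\lambda(\zeta(y))>y$, and then $y_l\ge y$ for all $l$. Consequently
\begin{equation}
\pcos\le\frac{\epsilon^*}{2-\epsilon^*}\le(\epsilon^*)^2+(1-\epsilon^*)^2\le(\epsilon^*)^2+4\tau^2.\label{eq:coset}
\end{equation}

\medskip\noindent\emph{Step 4: Where the linear ensemble can stall.}
Let $B_0=\sqrt p$ lie in $[\epsilon^*,\epsilon^*+\alpha/80]$, and suppose that DE fails on $Z_p$. Let $P$ be its limit, and put
\[
b=B(P)>0,\qquad Q=P^{\boxtimes n},\qquad\beta=B(Q),\qquad z=\zeta(b).
\]
Then $b=B_0\lambda(\beta)$, and $\beta\le z$ by \eqref{eq:Bcheck}. From \eqref{eq:match} and \eqref{eq:bec} we get $b\le(1-\alpha/80)(b+\alpha z^N)$, so $z^N\ge b/80$. By \eqref{eq:late}, it follows that $b>1/2$ and $z^N\ge1/160$.

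Hence $N(1-b)^n\le\ln160<e^2$, and \eqref{eq:tail} gives $1-b\le\tau e^{4/n}$. On the other hand, $1-b\ge1-B_0\ge\tau-\alpha$. Put $q=(1-p)/2=(1-B_0)-(1-B_0)^2/2$. As $\tau^2\le\alpha$, we obtain
\[
1-b=\tau+O(\alpha),\qquad q=\tau+O(\alpha).
\]

The channel observation gives $P$ an atom of mass at least $q$ at $t=-1$. Remove mass $q$ from this atom. The integral of $1-\sqrt{1-t^2}$ over what remains is $1-b-q=O(\alpha)$. Since $|t|^j\le2(1-\sqrt{1-t^2})$ for $j\ge2$,
\[
m_j(P)=(-1)^jq+O(\alpha)=(-1)^j\tau\,\big(1+O(1/n)\big),\quad\text{uniformly in }j\ge2.
\]
Take $n$-th powers and use \eqref{eq:tail}. We find that $c/N\le|m_j(Q)|\le C/N$ for all $j\ge2$, and that $m_3(Q),m_5(Q),\dots$ all have the same sign. Lemma~\ref{lem:skew}(a) and \eqref{eq:B} now give
\[
|K(Q)|\ge c/N,\qquad\beta\ge1-C/N.
\]

\medskip\noindent\emph{Step 5: The gain from asymmetry.}
A variable node of the largest degree sends the message $U=Z_p\otimes Q^{\otimes N}$. It has $B(U)=B_0\beta^N\ge c$. By Lemma~\ref{lem:skew}(b),
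\[
\frac{|K(U)|}{B(U)}\ge\frac{N|K(Q)|}{\beta}-\frac12\ln\frac1p\ge c-O(1/n).
\]
So $B(U)-1+m_2(U)\ge c$ by Lemma~\ref{lem:skew}(c). The functional $B-1+m_2$ is nonnegative and affine, and $U$ has weight at least $\alpha$ in the mixture $P$. Writing $\mu=1-b$, we conclude that $m_2(P)-\mu\ge c\alpha$.

This makes \eqref{eq:Bcheck} strict. For $y\ge0$ we have $y^n\ge\mu^n+n\mu^{n-1}(y-\mu)$. For $y\ge\mu$, the term $\binom n2\mu^{n-2}(y-\mu)^2$ may be added on the right. Apply this with $y=m_{2j}(P)$, keep the extra term for $j=1$, and average with the weights $\omega_j$. The linear terms cancel by \eqref{eq:B}, which leaves
\[
1-\beta\ge\mu^n+\frac12\binom n2\mu^{n-2}(c\alpha)^2\ge\mu^n+\frac cN.
\]
The last step uses $n\alpha=\tau$, $\mu\ge\tau(1-1/n)$, and \eqref{eq:tail}.

Thus $\beta\le z-c/N$ and $\beta^N\le e^{-c}z^N$. Since $z^N\ge1/160$, we have $z^N-\beta^N\ge c_1$ for an absolute $c_1>0$. It follows that
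\[
b=B_0\lambda(\beta)\le B_0\big(\lambda(z)-c_1\alpha\big)\le B_0\big(b/\epsilon^*-c_1\alpha\big).
\]
As $b\le B_0$ and $\epsilon^*\ge1/2$, this forces $B_0-\epsilon^*\ge c_1\alpha/2$. Hence DE succeeds at $B_0=\epsilon^*+c_2\alpha$, where $c_2=\min(1/80,c_1/4)$. So
\begin{equation}
\plin\ge(\epsilon^*)^2+c_2\alpha.\label{eq:linear}
\end{equation}

\medskip\noindent\emph{Step 6: The choice of $N$.}
We have $\tau_1\ge1/2$, $\tau_{N+1}\ge\tau_N/2$, and $\tau_N\to0$. So we can choose $N$ with $c_2/(16n)<\tau\le c_2/(8n)$. By \eqref{eq:coset} and \eqref{eq:linear},
\[
\plin-\pcos\ge\frac{c_2\tau}n-4\tau^2\ge\frac{c_2^2}{32n^2}.
\]
The degree bound follows from \eqref{eq:tail}. The mutual information in bits is at most $m_2$, because the binary entropy of $(1-t)/2$ is at least $1-t^2$. For $p\ge(\epsilon^*)^2$, \eqref{eq:bec} gives $m_2(Z_p)\le\tau+O(\alpha)$. Both claims about the rate now follow from \eqref{eq:rate}.
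\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $n=d-1$. Suppose that DE succeeds on $W'$ and fails on $W$. We will construct a set of imperfect messages that DE on $W'$ cannot leave.

Let $P$ be the limit of DE on $W$, and write $x=m_2(P)$, $b=B(P)$, and $h=h_P$. Then $m_2(W)\le x<1$ and $h\ge1-x\ge b^2>0$. For $k\ge n$ put
\[
Q_k=P^{\boxtimes k},\qquad\beta_k=B(Q_k),\qquad\eta_k=3\Big(\frac x{1+x}\Big)^k<1.
\]
By \eqref{eq:B} and \eqref{eq:Bcheck},
\begin{equation}
1-x^k\le\beta_k\le\min\big(e^{-x^k/2},\,kb\big).\label{eq:beta}
\end{equation}
Draw $D$ with generating function $\lambda$. Then draw $k_1,\dots,k_D$ independently with generating function $\rho$. An expectation without a subscript refers to this draw. Define
\[
s=\sum_ix^{k_i},\qquad S=\sum_i\ln\frac1{\beta_{k_i}},\qquad\eta=\sum_i\eta_{k_i},\qquad A(v)=h_{W\otimes Q_{k_1}\otimes\cdots\otimes Q_{k_D}}(v).
\]
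The fixed point equation, \eqref{eq:hB}, and \eqref{eq:beta} give
\begin{equation}
h(v)=\E A(v),\qquad b=B(W)\,\E e^{-S},\qquad A(v)\le\min\Big(1,\frac{e^{-S}}{\sqrt v}\Big),\qquad S\ge\frac s2.\label{eq:fixed}
\end{equation}

Fix a cutoff $u\in(0,1]$. Obtain a symmetric channel $R_k$ from $\bar Q_k$ by moving the fraction $u/(w+u)$ of the mass at each $t\ne0$ to $\operatorname{sign}t$. This rounds very reliable messages up to perfect ones. We have
\begin{equation}
h_{R_k}(v)=\E_{Q_k}\Big[\frac w{w+u}\cdot\frac w{w+v}\Big]\le h_{Q_k}(\max(u,v)).\label{eq:round}
\end{equation}
The cost of rounding is measured by
\[
g_k(u)=\frac{\beta_k-B(R_k)}{\sqrt u}=\E_{Q_k}\Big[|t|\,\frac{\sqrt{uw}}{w+u}\Big],\qquad
\ell(u)=B(W)\,\E\Big[e^{-S}\sum_i\frac{g_{k_i}(u)}{\beta_{k_i}}\Big].
\]

Let $\mathcal V_u$ be the set of channels $V$ with $h_V\ge h$ on $[u,1]$. Take $V\in\mathcal V_u$, so that $m_2(V)\le x$. By Lemma~\ref{lem:compare}(b), $h_{V^{\boxtimes k}}\ge h_{Q_k}$ on $[u,1]$. Monotonicity in $v$ and \eqref{eq:round} then give $h_{V^{\boxtimes k}}\ge h_{R_k}$ on all of $(0,1]$. Lemma~\ref{lem:compare}(c) yields $H_{V^{\boxtimes k}}\ge(1-\eta_k)H_{R_k}$.

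Write $\hat V=\bigotimes_iV^{\boxtimes k_i}$, $\hat R=\bigotimes_iR_{k_i}$, and $\hat Q=\bigotimes_i\bar Q_{k_i}$. The last two channels are symmetric. For symmetric $U$, the symmetrization of $W\otimes U$ is $\bar W\otimes U$. Repeated use of Lemma~\ref{lem:compare}(a) therefore gives
\[
(1-\delta)\,h_{W'\otimes\hat V}\ge\prod_i(1-\eta_{k_i})\;h_{\bar W\otimes\hat R},\qquad
A\le\prod_i(1+\eta_{k_i})\;h_{\bar W\otimes\hat Q}.
\]
The first inequality uses the hypothesis on $W$ and $W'$. The second uses Lemma~\ref{lem:compare}(c) for $P$.

As measures on the open interval $(-1,1)$, we have $R_k\le\bar Q_k$, and hence $\bar W\otimes\hat R\le\bar W\otimes\hat Q$. Integrating the first inequality in \eqref{eq:hB} against the difference gives
\[
h_{\bar W\otimes\hat Q}(v)-h_{\bar W\otimes\hat R}(v)
\le\frac{B(W)}{\sqrt v}\Big(\prod_i\beta_{k_i}-\prod_iB(R_{k_i})\Big)
\le\sqrt{\frac uv}\,B(W)\,e^{-S}\sum_i\frac{g_{k_i}(u)}{\beta_{k_i}}.
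\]
Combine the last two displays, use $\prod_i\frac{1-\eta_{k_i}}{1+\eta_{k_i}}\ge1-2\eta$, and average over the draw. The result is
\begin{equation}
(1-\delta)\,h_{T_{W'}(V)}(v)\ge h(v)-2\,\E[\eta A(v)]-\sqrt{u/v}\;\ell(u).\label{eq:step}
\end{equation}

Appendix~\ref{app:error} shows that there is a cutoff $u$, independent of $V$, such that
\begin{equation}
2\,\E[\eta A(v)]+\sqrt{u/v}\;\ell(u)\le C\,d^{-2}\,2^{-dx/5}\,h(v)\qquad\text{for all }v\in[u,1].\label{eq:error}
\end{equation}
Since $x\ge m_2(W)$, the right side is at most $\delta h(v)$. So \eqref{eq:step} shows that $T_{W'}$ maps $\mathcal V_u$ into itself. This set contains the useless channel, and all of its members have $m_2\le x<1$. Hence DE fails on $W'$, which is a contradiction.
\end{proof}

\noindent\emph{Remark 1:} Theorem~\ref{thm:lower} does not contradict \cite{WKP}, because $\lambda$ and the channel vary with $d$. Both extreme features of the example are necessary. By \eqref{eq:Zgap}, a gap of order $d^{-2}$ forces $1-p_-=O(1/d)$. It also forces exponentially large variable degrees. To see this, run the last proof without rounding, that is, with $R_k=\bar Q_k$ and with $(0,1]$ in place of $[u,1]$. The term $\ell$ disappears, and $\delta=12\,d_{v,\max}2^{-d}$ suffices, where $d_{v,\max}$ is the largest variable degree.

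\medskip
\noindent\emph{Remark 2:} The exponent two has an informal explanation. Suppose that the messages entering a check have second moment $x$. The odd moments of its output are then at most $(1+x)^{-(d-1)}$ times the output's second moment. So asymmetry remains substantial only while $x=O(1/d)$. In that range it can change the value of a check message by a constant factor. The strength of that message is $x^{d-1}$, so a constant factor corresponds to a shift of order $x/d$ in $x$. This shift is largest when $x$ is of order $1/d$.

\section{Conclusions}

On the Z-channel, a minimum check degree of $d$ keeps the linear and coset thresholds within $O(d^{-2})$ of each other, and this order cannot be improved. The extremal examples are low-rate ensembles that operate close to the uniform-input information rate. On an arbitrary binary-input memoryless channel, a design made with the coset DE remains valid for the linear DE after a channel improvement of size $O(d^{-2})$, in the sense of Theorem~\ref{thm:upper}.

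The constants have not been evaluated, so these results do not address the numerical gaps reported in \cite{WKP} for small degrees. We have not determined the best exponent in the exponential factor of \eqref{eq:Zgap}. We also do not know whether the coset ensemble can be the better one by order $d^{-2}$.

\appendix

\section{Proof of Corollary~\ref{cor:Z}}\label{app:cor}

By \eqref{eq:h},
\[
h_{Z_p}(v)=\frac{1+p}2\cdot\frac{w_p}{w_p+v},\qquad w_p=\frac{4p}{(1-p)^2}.
\]
Since $w_p$ increases with $p$, for $p<p'$ we have
\[
h_{Z_p}\le\frac{1+p}{1+p'}\,h_{Z_{p'}}\le\Big(1-\frac{p'-p}2\Big)h_{Z_{p'}}.
\]
Suppose that the thresholds differ. Take $p_-<p<p'$ such that the better scheme succeeds at $p'$. The other scheme fails at $p$. Theorem~\ref{thm:upper} and $m_2(Z_p)\ge(1-p)/2$ give $(p'-p)/2\le Cd^{-2}2^{-d(1-p)/10}$. Letting $p$ and $p'$ tend to the two thresholds proves \eqref{eq:Zgap}.

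Theorem~\ref{thm:lower} gives the lower bound on the supremum for large $d$. The supremum is nonincreasing in $d$, so a smaller $c$ covers every $d\ge3$. \qed

\section{Proofs of Lemmas~\ref{lem:compare} and~\ref{lem:skew}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Part (a) follows from \eqref{eq:Hvar}.

For (b), note that $1-h_V(v)=\E_V\frac{vt^2}{1-(1-v)t^2}$. For $t'\sim U$ put $v'=1-(1-v)t'^2$, which lies in $[v,1]$. Then
\[
1-h_{V\boxtimes U}(v)=\E_U\Big[\frac{vt'^2}{v'}\big(1-h_V(v')\big)\Big],
\]
and the claim follows.

For (c), let $\sigma=\E_V[t^2;t>0]$. Then $\PP(t<0)\le1-\sigma$ and $\E[|t|;t<0]=\E[t;t>0]\ge\sigma$. The Cauchy--Schwarz inequality gives $\sigma^2\le(x-\sigma)(1-\sigma)$, that is, $\sigma\le\xi:=x/(1+x)$. The same bound holds for $\E_V[t^2;t<0]$. Hence the moments of $V$ satisfy $|m_{2j+1}|\le\xi$ for $j\ge1$. They also satisfy $|m_{2j+1}|=|\E\,t(1-t^{2j})|\le1-m_{2j}$.

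These two bounds imply
\[
|m_{2j+1}|^k\le3\xi^k(1-m_{2j}^k).
\]
Indeed, if $x\le1/2$, then $1-m_{2j}^k\ge1/2$. If $x>1/2$, then $\xi>1/3$, and the left side is at most $\xi^{k-1}(1-m_{2j})$. Finally, expanding the profile in powers of $a$, with $v=1-a^2$, gives
\[
H_Q(a)-H_{\bar Q}(a)=a\sum_{j\ge1}v(1-v)^{j-1}m_{2j+1}^k.
\]
A termwise comparison with \eqref{eq:h} proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:skew}]
Write $f(t)=\sqrt{1-t^2}\operatorname{artanh}t=t-\sum_{j\ge1}\nu_jt^{2j+1}$. The identity $(1-t^2)f'+tf=\sqrt{1-t^2}$ gives $3\nu_1=\omega_1$ and $(2j+1)\nu_j=(2j-2)\nu_{j-1}+\omega_j$ for $j\ge2$. So every $\nu_j$ is positive. Letting $t\uparrow1$ gives $\sum\nu_j=1$. Since $\E t=0$, part (a) follows.

If $t''=(t+t')/(1+tt')$, then $(1+tt')\sqrt{1-t''^2}=\sqrt{1-t^2}\sqrt{1-t'^2}$ and $\operatorname{artanh}t''=\operatorname{artanh}t+\operatorname{artanh}t'$. This proves (b).

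For (c), put $t=\tanh y$. From $y^2\le2(\cosh y-1)$ we get $f(t)^2\le2\big(\sqrt{1-t^2}-1+t^2\big)$. Now use $K^2\le\E f^2$.
\end{proof}

\section{The Choice of the Cutoff in (\ref{eq:error})}\label{app:error}

We keep the notation and assumptions of the proof of Theorem~\ref{thm:upper}. The cost of rounding is small on average over $\ln u$, because
\begin{equation}
\int_0^1g_k(u)\frac{du}u=\E_{Q_k}\big[2|t|\arcsin|t|\big]\le\pi x^k.\label{eq:gint}
\end{equation}
We consider weak and strong fixed points separately.

\subsection*{Case 1: $x\le1/4$}

We first show that success on $W'$ limits the weight of the variable nodes that are only partly decoded at $P$:
\begin{equation}
\E\big[se^{-s/M}\big]\le M^2x/n\qquad\text{for all }M\ge16.\label{eq:active}
\end{equation}

Put $m=m_2(W)\le1/4$ and $U=\bigotimes_iQ_{k_i}$. Then $m_2(U)\ge1-B(U)\ge1-e^{-s/2}$. Also $\E_W[(1-t^2)(1-|t|)]\ge(1-\sqrt m)^2\ge1/4$. By \eqref{eq:Hm} and \eqref{eq:Hvar},
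\[
A(1)=\E_W\big[(1-t^2)H_U(t)\big]\le1-m-\tfrac14\big(1-e^{-s/2}\big).
\]
For $s\le2$ this is at most $1-m-s/16\le(1-m)e^{-s/16}$. For $s>2$, \eqref{eq:fixed} gives $A(1)\le e^{-s/2}\le\frac34e^{-s/16}$. Averaging over the draw, we get
\begin{equation}
1-x\le(1-m)\,\E e^{-s/16}.\label{eq:side1}
\end{equation}

Now put $x'=x(8M)^{-1/n}$, and let $m_2(V)\le x'$. For $k\ge n$, \eqref{eq:Hm} gives $H_{V^{\boxtimes k}}\ge1-x^k/(4M)\ge e^{-x^k/(2M)}$. By \eqref{eq:Hvar} and $h_{W'}(1)\ge1-m$,
\[
1-m_2(T_{W'}(V))\ge(1-m)\,\E e^{-s/(2M)}.
\]
If the right side were at least $1-x'$, then DE on $W'$ would never leave $\{V:m_2(V)\le x'\}$. Since it succeeds,
\begin{equation}
(1-m)\,\E e^{-s/(2M)}<1-x'\le1-x+\frac xn\ln(8M).\label{eq:side2}
\end{equation}
For $M\ge16$ we have $e^{-s/(2M)}-e^{-s/16}\ge e^{-s/(2M)}-e^{-s/M}\ge\frac s{2M}e^{-s/M}$. So \eqref{eq:side1} and \eqref{eq:side2} give $\E[se^{-s/M}]\le\frac83M\ln(8M)\,x/n$, which implies \eqref{eq:active}.

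Take $M=16(1+x)^{n/3}$. We have $\eta\le3(1+x)^{-n}s$. For $v\ge e^{-M}$, \eqref{eq:fixed} gives $A(v)\le\min(1,e^{(M-s)/2})\le e^{1-s/M}$. Hence
\[
\E[\eta A(v)]\le C(1+x)^{-n}M^2x/n.
\]
Next, $\beta_k\ge3/4$. So \eqref{eq:gint}, followed by \eqref{eq:active} with parameter $16$, gives
\[
\int_0^1\ell(u)\frac{du}u\le C\,\E\big[se^{-s/2}\big]\le Cx/n.
\]
Some $u\in[e^{-M},1]$ therefore has $\ell(u)\le Cx/(nM)$. For this $u$, the left side of \eqref{eq:error} is at most
\[
C\,\frac xn\,(1+x)^{-n/3}\le\frac C{n^2}\,(nx)\,2^{-nx/3}\le C\,d^{-2}\,2^{-dx/5}.
\]
Here we used $1+x\ge2^x$. As $h\ge3/4$, this proves \eqref{eq:error}.

\subsection*{Case 2: $x>1/4$}

Now $h$ may be arbitrarily small, so both errors must be bounded relative to it. Put $L=\ln(e/b)$ and $M=36(1+x)^{n/4}$. The cutoff will lie in $[e^{-ML},e^{-2L}]$.

\medskip\noindent\emph{The asymmetry term.}
For every $k\ge n$,
\[
x^kL\le(4+4\ln k)\ln(1/\beta_k).
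\]
Indeed, if $b\ge1/(ek^2)$, then $L\le2+2\ln k$, while $x^k\le2\ln(1/\beta_k)$ by \eqref{eq:beta}. Otherwise $\ln(1/\beta_k)\ge\ln\frac1{kb}\ge L/2$. Since $1+x>5/4$, it follows that $\eta\le C(1+x)^{-n/2}S/L$.

Split the expectation at $S=ML$ and use \eqref{eq:fixed}. For $v\ge e^{-ML}$ this gives
\[
\E[SA(v)]\le ML\,h(v)+ML\,e^{-ML/2}\le2ML\,h(v),
\]
because $e^{-ML/2}\le b^2\le h(v)$. Thus
\begin{equation}
\E[\eta A(v)]\le CM(1+x)^{-n/2}\,h(v).\label{eq:asym}
\end{equation}

\medskip\noindent\emph{Regular cutoffs.}
Extend $h$ by setting $h(v)=h(1)$ for $v>1$. Call $u$ \emph{regular} if
\[
|\ln h(v)-\ln h(u)|\le\tfrac14|\ln v-\ln u|\qquad\text{for all }v>0.
\]
We use the following standard consequence of the rising sun lemma. Let $\phi$ be continuous and nondecreasing on $\mathbb R$, with total increase $I$. Then the set of $y$ for which some $y'>y$ has $\phi(y')-\phi(y)>\theta(y'-y)$ has Lebesgue measure at most $I/\theta$.

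Apply this on both sides to $\phi(y)=\ln h(e^{-y})$, for which $I\le2L$, with $\theta=1/4$. The cutoffs that are not regular have measure at most $16L$ with respect to $du/u$. So the set $G$ of regular $u\in[e^{-ML},e^{-2L}]$ has measure at least $(M-18)L\ge ML/2$.

\medskip\noindent\emph{The cost of rounding at one check.}
We claim that
\begin{equation}
I_k:=\int_G\frac{g_k(u)}{h(u)}\,\frac{du}u\le\frac Cb\,\beta_k\ln\frac1{\beta_k}.\label{eq:Ik}
\end{equation}
Let $J=\lceil4/b^2\rceil\le e^{2L}$, $r_j=1-m_{2j}(P)$, and $r=r_J$. The $r_j$ are nondecreasing. We have
\[
\sum_{j>J}\omega_j=\prod_{j\le J}\Big(1-\frac1{2j}\Big)\le J^{-1/2}\le\frac b2.
\]
Since $b=\sum_j\omega_jr_j$, it follows that $r\ge\sum_{j\le J}\omega_jr_j\ge b/2$. For $j\le J$ we have $1-(1-r_j)^k\ge\frac12\min(kr_j,1)\ge\frac12r_j\min(k,1/r)$. Averaging with the weights $\omega_j$ gives
\begin{equation}
\beta_k\ge\frac b4\min(k,1/r).\label{eq:betalow}
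\end{equation}
Every $u\in G$ satisfies $u\le1/J$. So \eqref{eq:h} gives $h(u)\ge(1-u)^{J-1}r\ge r/e$.

If $kr\ge1/4$, then \eqref{eq:gint} gives $I_k\le e\pi x^k/r$. Here $x^k\le2\ln(1/\beta_k)$, and $1/r\le16\beta_k/b$ by \eqref{eq:betalow}. So \eqref{eq:Ik} holds.

Suppose instead that $kr<1/4$. Only outputs with $0<w<\infty$ contribute to $g_k$. For such $w$ and $u\in G$, put $\chi=\min(u/w,w/u)$. Regularity and $h(u)\ge r/e$ give
\[
\frac1{h(u)}\le e\,\chi^{-1/4}\min\Big(\frac1r,\frac1{h(w)}\Big).
\]
Moreover, $\sqrt{uw}/(w+u)\le\chi^{1/2}$ and $\int_0^\infty\chi^{1/4}\,du/u=8$. Hence
\[
I_k\le8e\;\E_{Q_k}\Big[\min\Big(\frac1r,\frac1{h(w)}\Big);\ 0<w<\infty\Big].
\]
For $v\le1$, the two forms of \eqref{eq:h} give $\PP_{Q_k}(w\ge v)\le2h_{Q_k}(v)\le2k\,h(v)$. The function $h$ is nonincreasing, and it is constant beyond $1$. It follows that $\PP_{Q_k}(0<w<\infty,\ h(w)\le y)\le2ky$ for every $y>0$. Therefore
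\[
I_k\le8e\int_0^{1/r}\min\Big(1,\frac{2k}z\Big)dz=16ek\Big(1+\ln\frac1{2kr}\Big)\le Ck\ln\frac1{2kr}.
\]
Now $k\le4\beta_k/b$ by \eqref{eq:betalow}, and $\beta_k\le kb\le2kr$. This proves \eqref{eq:Ik}.

\medskip\noindent\emph{The rounding term.}
The function $y\ln(1/y)$ is concave, and $\E e^{-S}=b/B(W)\ge b$. So \eqref{eq:Ik} and Jensen's inequality give
\[
\int_G\frac{\ell(u)}{h(u)}\,\frac{du}u\le\frac Cb\,B(W)\,\E\big[Se^{-S}\big]\le C\ln\frac1b\le CL.
\]
Hence some $u\in G$ has $\ell(u)\le(C/M)\,h(u)$. For $v\in[u,1]$, regularity gives $\sqrt{u/v}\,h(u)\le h(v)$. Together with \eqref{eq:asym}, this bounds the left side of \eqref{eq:error} by
\[
C(1+x)^{-n/4}h(v)\le C\,2^{-n/80}\,2^{-nx/5}\,h(v)\le C\,d^{-2}\,2^{-dx/5}\,h(v).
\]
This proves \eqref{eq:error} in the second case. \qed

\end{document}
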